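# Optimal Sliding Window Release for Private Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A private summary of recent data must be revised as records arrive and expire, and every revision costs privacy. We determine this cost for monotone submodular maximization under a matroid constraint, when a solution for the last $w$ records is released at every step of an infinite stream. Let $s=k\ln(mw)/\epsilon$, where $k$ is the rank and $m$ is the size of the ground set. Every approximation ratio below $1/2$ is attainable in polynomial time with additive error $O(s)$, the error of a single release. Above $1/2$ the error must be polynomial in $w$, and its exponent is a step function of the ratio. There are explicit thresholds $\gamma_0=1-1/e$, $\gamma_1\approx0.568$, $\gamma_2\approx0.534,\dots$, decreasing to $1/2$. Between $\gamma_h$ and $\gamma_{h-1}$, the optimal error of a polynomial-time $\epsilon$-differentially private algorithm is $\Theta(s(w/s)^{1/(h+1)})$. Under approximate privacy the exponent is $1/(2h+1)$. The lower bounds hold for large ground sets and are unconditional in the value oracle model. We also find the thresholds for unlimited computation, which are different.

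## 1 Introduction

Differential privacy (DP) limits how much the output of a computation can reveal about one record (Dwork et al. 2006). A standard use is to choose a few items that serve many people well, such as facility locations, recommended products or representative examples. Each person contributes a submodular utility function, and the goal is to maximize the sum.

Preferences change, so such a choice should reflect recent data. Watson et al. (2022) studied this requirement for regularized empirical risk minimization. They asked for regular releases, a window of strictly fixed size, and a privacy loss that stays constant over an infinite horizon. They closed by proposing continual and sliding window release for private submodular maximization.

The cumulative version, in which records never expire, now has a good answer. Chaturvedi, Henzinger and Upadhyay (2026) obtain any ratio below $1-1/e$ with an error only polylogarithmically larger than that of a single release. Their method needs the objective to grow over time. Expiry breaks this condition, since a good solution can lose its value and force a replacement again and again.

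**Our contributions.** We determine the optimal additive error in the sliding window model at every constant ratio other than the thresholds themselves (Theorem 3.2). Under pure DP the bounds match up to a constant factor in $w$, $k$, $m$ and $\epsilon$ simultaneously. Three consequences stand out.

- Below ratio $1/2$, a polynomial-time algorithm can release forever with the error of one release.
- Above $1/2$, no algorithm has error $w^{o(1)}s$, whatever its running time.
- Efficiency has a price even at ratios that are easy in the batch setting. At ratio $0.6$ the optimal pure DP error is $\Theta(\sqrt{sw})$ in polynomial time and $\Theta(s^{2/3}w^{1/3})$ without that restriction.

The section *Continual one-sided updates* builds a solution in small fractions, each supported by a different stretch of the stream. The section *Sliding window release* combines such fractions across time scales. The section *Lower bounds* shows that the resulting division of the solution among the scales is optimal. Its hard streams are difficult for reasons of privacy and computation at once. All proofs are in the appendix.

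## 2 Related Work

Private submodular maximization on a static dataset was introduced by Gupta et al. (2010). Chaturvedi, Nguyen and Zakynthinou (2021) privatized the continuous greedy algorithm of Calinescu et al. (2011). Ghazi et al. (2024) obtained ratio $1-1/e-\eta$ with the optimal error $O_\eta(k\log m/\epsilon)$ under pure DP. We use their subsampling argument.

Continual release began with counting (Dwork et al. 2010; Chan, Shi and Song 2011). Jain et al. (2023) showed that continually selecting the best of many candidates needs polynomial additive error. Our lower bound extends their idea of embedding many batch problems in one stream. Li, Wang and Ye (2026) showed that a small relative error removes this barrier when records never expire. The reduction of Chaturvedi, Henzinger and Upadhyay (2026) has the same effect for general objectives that are monotone in the data.

Private sliding window algorithms are known for sums (Bolot et al. 2013) and frequency moments (Epasto et al. 2023). A factor of two also arises in small-space sliding window algorithms for subadditive functions (Krauthgamer and Reitblat 2022). In streaming submodular maximization (Epasto et al. 2017; Chaturvedi, Nguyen and Nguyen 2023), the stream consists of ground set elements and memory is the scarce resource. Here the ground set is fixed and the stream consists of people. We know of no earlier bounds for this problem beyond the simple reductions in Section 3.2.

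We borrow two ideas from Watson et al. (2022): a solution refined along a chain of shrinking blocks, and privacy costs that form a geometric series. The fractional greedy step follows Badanidiyuru and Vondrák (2014), and its time-varying weights follow Feldman (2021).

## 3 Preliminaries

**Submodular maximization.** Fix a public matroid of rank $k\ge1$ on a ground set $E$ of size $m\ge2$. A *record* is a monotone submodular function $f:2^E\to[0,1]$ with $f(\emptyset)=0$, accessed through value queries. Write $f(e\mid A)=f(A\cup\{e\})-f(A)$. For a stream $f_1,f_2,\dots$ and a set of indices $I$, put $F_I=\sum_{i\in I}f_i$. Records with index $i\le0$ are zero.

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in Z]\le e^\epsilon\Pr[\mathcal A(x')\in Z]+\delta$ for all streams $x,x'$ that differ in one record and all events $Z$ concerning the entire output sequence.

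We assume $\epsilon\le1$ and $\delta\le1/2$. To treat both kinds of privacy together, set

$$(\nu,\Lambda)=(1,1)\ \text{ if }\delta=0,\qquad(\nu,\Lambda)=\big(2,\sqrt{\ln(1/\delta)}\big)\ \text{ if }\delta>0.$$

### 3.1 Problem description

For $w\ge2$, the window at time $t$ is $W_t=(t-w,t]$. Let $\mathrm{OPT}_t$ be the maximum of $F_{W_t}$ over independent sets. After receiving $f_t$, the algorithm releases an independent set $Y_t$.

**Definition 2 (Accuracy).** An algorithm is $(\gamma,\alpha)$-accurate if $\mathbb E F_{W_t}(Y_t)\ge\gamma\,\mathrm{OPT}_t-\alpha$ for every fixed stream and every $t$.

We consider two models. An *efficient* algorithm uses at most $(mw)^D$ operations and oracle queries per step, for a constant $D$. An *unrestricted* algorithm has no such limit. Throughout, $s=k\ln(mw)/\epsilon$.

### 3.2 Basic approaches and the optimal trade-off

One can rerun the batch algorithm every $\tau$ steps. Each record is then used about $w/\tau$ times, so the pure DP error is $O(\tau+sw/\tau)$. This gives a ratio near $1-1/e$ with error $O(\sqrt{sw})$.

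Alternatively, one can cut the window at a multiple of $w$. The right part grows with time, and the left part grows when read backwards. Running a cumulative algorithm on each part and releasing one of the two answers at random gives error $s\cdot\mathrm{polylog}(w)$. The ratio, however, drops to about $(1-1/e)/2\approx0.316$.

To state the optimal trade-off, let $\phi(x)=1-e^{-x}$ in the efficient model and $\phi(x)=x$ in the unrestricted model. For a probability vector $y=(y_0,\dots,y_h)$ define

$$c_l(y)=\phi(y_l)+\frac12\sum_{j>l}y_j,\qquad\gamma_h=\max_y\ \min_{0\le l\le h}c_l(y).\tag{1}$$

Here $y_l$ is the fraction of the solution maintained at time scale $l$. The quantity $c_l(y)$ is the share that the algorithm earns of the optimum's value at that scale.

**Lemma 3.1.** In both models $\gamma_h$ decreases strictly from $\gamma_0=\phi(1)$ to $1/2$. In the unrestricted model $\gamma_h=1/(2-2^{-h})$.

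Put $\alpha_h=s\,(w/s)^{1/(\nu h+1)}$ and $\alpha_\infty=s$.

**Theorem 3.2 (Main theorem).** Fix either model. Let $\gamma\in(\gamma_h,\gamma_{h-1})$ for an integer $h\ge1$, or let $\gamma\in(0,1/2)$ and $h=\infty$.

1. For every matroid, some $(\epsilon,\delta)$-DP algorithm in the model is $(\gamma,C\Lambda\alpha_h)$-accurate.
2. Suppose that $m\ge w^2$, $w\ge Cs$ and $\delta\le1/w$. In the efficient model suppose also that $k\ge C$. Then every $(\epsilon,\delta)$-DP, $(\gamma,\alpha)$-accurate algorithm in the model has $\alpha\ge\alpha_h/C$, even for a cardinality constraint.

The constant $C$ depends only on $\gamma$ and, in the efficient lower bound, on $D$.

| Ratio, efficient | Ratio, unrestricted | $\alpha_h$ for $\delta=0$ | $\alpha_h$ for $\delta>0$ |
|---|---|---|---|
| $(0.568,\,0.632)$ | $(2/3,\,1)$ | $s^{1/2}w^{1/2}$ | $s^{2/3}w^{1/3}$ |
| $(0.534,\,0.568)$ | $(4/7,\,2/3)$ | $s^{2/3}w^{1/3}$ | $s^{4/5}w^{1/5}$ |
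| $(0.517,\,0.534)$ | $(8/15,\,4/7)$ | $s^{3/4}w^{1/4}$ | $s^{6/7}w^{1/7}$ |
| $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ |
| $(0,\,1/2)$ | $(0,\,1/2)$ | $s$ | $s$ |

*Table 1: The optimal error. The efficient thresholds are rounded numerical values of (1).*

For finite $h$ and $w\ge s$, both halves of the proof use the branching factor $K=\lfloor(w/s)^{\nu/(\nu h+1)}\rfloor$. It satisfies

$$K^{1/\nu}s\le\alpha_h\le2K^{1/\nu}s,\qquad\alpha_h\le w/K^h\le2^h\alpha_h.\tag{2}$$

## 4 Continual one-sided updates

Consider a fixed set $M$ of *source* records, next to which more records are read one at a time. Spending a fraction $y$ of the solution on $M$ earns a share $1-e^{-y}$ of the available value, because returns diminish. If each small part of that fraction also serves a separate piece of the new records, the returns on those pieces do not diminish. We construct a procedure that collects both gains.

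Fix an integer $N\ge2$ and a tolerance $\Delta$. Put $p=C_0k\ln(mw)/\Delta$, where $C_0$ is large in terms of $N$, and assume $p\le1/2$. A *thinning* of a set keeps each element independently with probability $1/N$. For a list $\mathcal S$ of bases, let $X(\mathcal S)$ be the union of independent thinnings of its members.

The basic test looks for one more base to add to $\mathcal S$. Its inputs include a piece $P$ of records disjoint from $M$, a weight $\lambda\in[0,1]$ and a target $\theta\in[0,2N\Delta]$. Independently for each record $i$, draw a copy $X_i$ of $X(\mathcal S)$ and a thinning $\Xi_i$ of $E$. Define

$$g_i(A)=\begin{cases}\lambda f_i\big(X_i\cup(A\cap\Xi_i)\big)&i\in M,\\ f_i(A\cap\Xi_i)&i\in P.\end{cases}$$

Each $g_i$ is monotone and submodular, with values in $[0,1]$. Let

$$g=\sum_i\mathbb Eg_i,\qquad\sigma(A)=g(A)+N\big(g(A)-g(\emptyset)\big).$$

> **Algorithm 1:** $\mathrm{Test}(M,P,\lambda,\theta,\mathcal S)$
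>
> 1. Keep each $i\in M\cup P$ independently with probability $p$. Let $\hat g$ be the sum of the kept $g_i$.
> 2. Starting from $S=\emptyset$, repeat $k$ times: among the elements $e\notin S$ with $S\cup\{e\}$ independent, add one with probability proportional to $2^{\hat g(e\mid S)}$.
> 3. Redraw every $g_i$ and set $\tilde\sigma=\sum_{i\in M\cup P}\big[g_i(S)+N(g_i(S)-g_i(\emptyset))\big]+\mathrm{Lap}((N+1)/p)$.
> 4. Return $S$ if $\tilde\sigma\ge\theta-\Delta$, and $\bot$ otherwise.

We need to try many pieces while paying for only one. For this we use the random dropping method of Cohen et al. (2023), which builds on Liu and Talwar (2019). Given a sequence of at most $w$ tests, the procedure $\mathrm{First}$ draws $\pi$ uniformly from $[0,1]$. It gives each test in turn $w^3$ trials, and each trial runs the test afresh with probability $\pi$. It stops at the first output other than $\bot$ and returns that output with the index of its test.

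The next algorithm reads a sequence $R$ of fewer than $w$ records, disjoint from $M$. It takes a fraction $y\in[0,1]$ and two guesses $\mu,\rho\in[0,N\Delta]$, for the value available on $M$ and on one piece.

> **Algorithm 2:** $\mathrm{Scan}(M,R,y,\mu,\rho)$
>
> Put $n=\lfloor yN\rfloor$ and $\lambda_j=(N/(N+1))^{n-j}$. For stages $j=1,\dots,n$:
>
> 1. Let $P$ run through the prefixes of what remains of $R$, starting with the empty prefix. Apply $\mathrm{First}$ to the tests $\mathrm{Test}(M,P,\lambda_j,\lambda_j\mu+\rho,(S_1,\dots,S_{j-1}))$.
> 2. If nothing is returned, stop. Otherwise announce the successful piece $P_j$ and its base $S_j$, and remove $P_j$ from $R$.
>
> The scan *completes* if all $n$ stages succeed.

**Privacy and Utility Guarantees.**

**Lemma 4.1.** Algorithm 1 is $4p$-DP. With probability at least $1-w^{-6}$, both of the following hold.

1. If it returns $S$, then $\sigma(S)\ge\theta-2\Delta$.
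2. If it returns $\bot$, then $\lambda F_M(S^*)+F_P(S^*)<\theta$ for every base $S^*$.

**Theorem 4.2.** Algorithm 2 is $12Np$-DP. With probability at least $1-2Nw^{-2}$, both of the following hold.

1. If the scan completes, then in expectation over the thinnings,
$$\mathbb EF_{M\cup P_1\cup\dots\cup P_n}\big(X(S_1,\dots,S_n)\big)\ge(1-e^{-y})\mu+y\rho-6\Delta.$$
2. Let $R'$ be any prefix of the original $R$. Let $j\ge0$ be the largest number of announced pieces for which $B=P_1\cup\dots\cup P_j$ lies in $R'$. If some base $S^*$ has $F_M(S^*)\ge\mu$ and $F_{R'\setminus B}(S^*)\ge\rho$, then $j=n$.

## 5 Sliding window release

Records in the middle of the window stay for a long time, so they should be consulted rarely. Records near its ends can be consulted more often, because each is near an end only briefly. We therefore maintain different fractions of the solution at different speeds.

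Two difficulties arise. A scan may fail to complete, and fractions chosen at different speeds may serve the same records, in which case their values would not add. One rule handles both. If the pieces announced by a scan carry noticeable value for the current optimum, we add them to the source set and start again. This can happen only a bounded number of times. Otherwise the scan must complete, and the faster scales lose almost nothing by ignoring its pieces. The algorithm does not know the optimum, so it follows every possibility.

### 5.1 Sliding Window Algorithm

The parameters are integers $h,K\ge1$ with $K^h\le w$, the integer $N$, a smallest tolerance $\Delta_0\ge1$ and a probability vector $y=(y_0,\dots,y_{h-1})$.

For $0\le l<h$, put $\tau_l=\lfloor w/K^h\rfloor K^l$. A *level-$l$ epoch* is a time interval $J=[a,a+\tau_l)$ with $a$ a multiple of $\tau_l$. Define

$$\mathrm{com}(J)=\bigcap_{t\in J}W_t,\qquad\mathrm{span}(J)=\bigcup_{t\in J}W_t.$$

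Both are nonempty intervals. The second extends the first by $\tau_l-1$ records on each side.

A *node* is a tuple $(J,I,M,\mathcal S,v)$. It consists of an epoch $J$, an interval $I$ of records already assigned, a source set $M\subseteq I$, a list of bases $\mathcal S$ and a claimed value $v$. Its level is the level of $J$.

> **Algorithm 3:** Private sliding window release
>
> Apply rules 1–4 separately for each $\Delta=2^i\Delta_0$ with $0\le i\le\lceil\log_2w\rceil$.
>
> 1. **Start.** Each epoch $J$ of level $h-1$ has a root node $(J,\mathrm{com}(J),\mathrm{com}(J),\emptyset,0)$.
> 2. **Scan.** A node of level $l$ runs $\mathrm{Scan}(M,R,y_l,\mu,\rho)$ for all $\mu,\rho\in\{0,\Delta,\dots,N\Delta\}$ and two choices of $R$. These are the parts of $\mathrm{span}(J)$ to the left and to the right of $I$, each read outwards from $I$.
> 3. **Absorb.** Whenever a scan announces a piece, let $B$ be the union of its pieces so far. Create the node $(J,I\cup B,M\cup B,\mathcal S,v)$. Allow at most $N$ consecutive absorptions along a branch.
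> 4. **Descend.** When a scan completes, let $B$ be the union of its pieces. Put $I'=I\cup B$, append its bases to $\mathcal S$ to get $\mathcal S'$, and put $v'=v+\phi(y_l)\mu+y_l\rho-6\Delta$. If $l=0$, store $(I',\mathcal S',v')$ as a *certificate* of $J$. Otherwise, for each epoch $J'\subseteq J$ of level $l-1$, create the node $(J',\,I'\cup\mathrm{com}(J'),\,\mathrm{com}(J')\setminus I',\,\mathcal S',\,v')$.
> 5. **Release.** At time $t$, consider the certificates of the current level-0 epoch, over all $\Delta$, that have $I'\subseteq W_t$. Take one with the largest $v'$ and release the swap rounding of $\mathcal S'$ (Lemma A.2). If there is none, release a fixed base.

The rules are applied lazily. At time $t$, the scans of the epochs containing $t$ advance as far as the records that have arrived allow. Every certificate with $I'\subseteq W_t$ is then available.

**Example 1.** Take $h=2$, $y_1=0.839$ and $y_0=0.161$. Suppose the optimum has value $u_1$ on the level-1 source set and $u_0$ on the level-0 source set, which surrounds it. One of the two sides holds at least $u_0/2$. Ignoring errors, the slow fraction earns $(1-e^{-0.839})u_1+0.839\,u_0/2$, and the fast fraction earns $(1-e^{-0.161})u_0$. The total is about $0.568(u_0+u_1)$, however the value is divided.

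**The unrestricted variant.** With unlimited time, each scan has a single stage. Its test is the $p$-DP exponential mechanism (McSherry and Talwar 2007) over all bases and $\bot$. A base $S$ has score $F_{M\cup P}(S)$, and $\bot$ has score $\mu+\rho-\Delta$. A certificate then holds one base per level, and we release the level-$l$ base with probability $y_l$.

**Privacy and Utility Guarantees.** Both theorems hold for both variants, with constants $C_1,C_2$ depending only on $h$ and $N$.

**Theorem 5.1.** With $\Delta_0=C_1\Lambda K^{1/\nu}s$, Algorithm 3 is $(\epsilon,\delta)$-DP over an infinite stream. The efficient variant takes time $C_2(mw)^{O(1)}$ per step.

**Theorem 5.2.** For every stream and every $t$,

$$\mathbb EF_{W_t}(Y_t)\ge\Big(\min_lc_l(y)-\frac{20h}N\Big)\mathrm{OPT}_t-10h\Delta_0-\tau_0-C_2.$$

If $h=1$, then also $\mathbb EF_{W_t}(Y_t)\ge(1/2-20/N)\mathrm{OPT}_t-10\Delta_0-C_2$.

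## 6 Lower bounds

The hard stream has $K^h$ phases, arranged as the leaves of a $K$-ary tree. Each vertex of the tree owns some records. All of them are in the window during the phases below that vertex, and exactly half are present during other phases. The records hide a good label for each phase below their vertex. Privacy prevents an algorithm from finding such a label in more than a small fraction of the $K$ subtrees.

An element chosen by the algorithm belongs to some phase, which meets the current phase at some level $l$ of the tree. The element can earn full value at level $l$, half value at lower levels, and almost nothing at higher levels. A hidden set in the style of Nemhauser and Wolsey (1978) also limits an efficient algorithm to the return $1-e^{-y_l}$ at level $l$. Together these effects reproduce (1).

**Theorem 6.1.** Assume the conditions of Theorem 3.2(2), and consider an $(\epsilon,\delta)$-DP, $(\gamma,\alpha)$-accurate algorithm in either model. If $\gamma>0$, then $\alpha=\Omega(s)$. If $\gamma>\gamma_h$ for an integer $h\ge1$, then $\alpha=\Omega(\alpha_h)$. The constants depend only on $\gamma$, $h$ and $D$.

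## 7 Conclusion

Expiry changes the cost of private submodular maximization. Without it, ratios up to $1-1/e$ are available at nearly the error of one release. With it, that range ends at $1/2$. Beyond that point, the max-min problem (1) determines the optimal error for both efficient and unrestricted algorithms.

**Limitations.** We do not determine the error exactly at the thresholds $\gamma_h$ or at $1/2$. Under approximate DP our bounds differ by a factor $\sqrt{\ln(1/\delta)}$. The constants of Algorithm 3 are of order $N^{O(hN)}$, so it is not yet practical. Accuracy is proved in expectation, for streams fixed in advance. The lower bounds assume a large ground set, and the efficient one concerns value queries. Explicitly represented records, such as coverage functions, would need a separate hardness argument.

## References

- Badanidiyuru, A.; Vondrák, J. 2014. Fast algorithms for maximizing submodular functions. *SODA*.
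- Bolot, J.; Fawaz, N.; Muthukrishnan, S.; Nikolov, A.; Taft, N. 2013. Private decayed predicate sums on streams. *ICDT*.
- Brualdi, R. 1969. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*
- Calinescu, G.; Chekuri, C.; Pál, M.; Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*
- Chan, T.-H. H.; Shi, E.; Song, D. 2011. Private and continual release of statistics. *ACM TISSEC*.
- Chaturvedi, A.; Henzinger, M.; Upadhyay, J. 2026. Near-optimal generalized private testing. arXiv:2605.21601.
- Chaturvedi, A.; Nguyen, H.; Nguyen, T. 2023. Streaming submodular maximization with differential privacy. *ICML*.
- Chaturvedi, A.; Nguyen, H.; Zakynthinou, L. 2021. Differentially private decomposable submodular maximization. *AAAI*.
- Chekuri, C.; Vondrák, J.; Zenklusen, R. 2010. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*.
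- Cohen, E.; Lyu, X.; Nelson, J.; Sarlós, T.; Stemmer, U. 2023. Generalized private selection and testing with high confidence. *ITCS*.
- Dwork, C.; McSherry, F.; Nissim, K.; Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.
- Dwork, C.; Naor, M.; Pitassi, T.; Rothblum, G. 2010. Differential privacy under continual observation. *STOC*.
- Dwork, C.; Rothblum, G.; Vadhan, S. 2010. Boosting and differential privacy. *FOCS*.
- Epasto, A.; Lattanzi, S.; Vassilvitskii, S.; Zadimoghaddam, M. 2017. Submodular optimization over sliding windows. *WWW*.
- Epasto, A.; Mao, J.; Muñoz Medina, A.; Mirrokni, V.; Vassilvitskii, S.; Zhong, P. 2023. Differentially private continual releases of streaming frequency moment estimations. *ITCS*.
- Feige, U.; Mirrokni, V.; Vondrák, J. 2011. Maximizing non-monotone submodular functions. *SIAM J. Comput.*
- Feldman, M. 2021. Guess free maximization of submodular and linear sums. *Algorithmica*.
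- Ghazi, B.; Kamath, P.; Kumar, R.; Manurangsi, P.; Sealfon, A. 2024. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*.
- Gupta, A.; Ligett, K.; McSherry, F.; Roth, A.; Talwar, K. 2010. Differentially private combinatorial optimization. *SODA*.
- Hardt, M.; Talwar, K. 2010. On the geometry of differential privacy. *STOC*.
- Jain, P.; Raskhodnikova, S.; Sivakumar, S.; Smith, A. 2023. The price of differential privacy under continual observation. *ICML*.
- Krauthgamer, R.; Reitblat, D. 2022. Almost-smooth histograms and sliding-window graph algorithms. *Algorithmica*.
- Li, B.; Wang, W.; Ye, P. 2026. Differentially private continual release with relative error. *ICML*. arXiv:2608.20230.
- Liu, J.; Talwar, K. 2019. Private selection from private candidates. *STOC*.
- McSherry, F.; Talwar, K. 2007. Mechanism design via differential privacy. *FOCS*.
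- Nemhauser, G.; Wolsey, L. 1978. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*
- Steinke, T.; Ullman, J. 2017. Tight lower bounds for differentially private selection. *FOCS*.
- Watson, L.; Ghosh, A.; Rozemberczki, B.; Sarkar, R. 2022. Continual and sliding window release for private empirical risk minimization. arXiv:2203.03594.

## A Proofs

### A.1 Relevant Results

An adaptive composition of $n$ mechanisms, each $\epsilon_1$-DP, is $n\epsilon_1$-DP. It is also $\big(\epsilon_1\sqrt{2n\ln(1/\delta)}+n\epsilon_1(e^{\epsilon_1}-1),\delta\big)$-DP (Dwork, Rothblum and Vadhan 2010). Steps that do not read the changed record are not counted.

We also use a consequence of Bernstein's inequality. If $Z$ is a sum of independent $[0,1]$ variables, $x>0$ and $\zeta\in(0,1]$, then

$$\Pr\big[|Z-\mathbb EZ|>\zeta(\mathbb EZ+x)\big]\le2e^{-\zeta^2x/3}.\tag{3}$$

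**Lemma A.1 (after Cohen et al. 2023).** If every test is $\epsilon_0$-DP, then $\mathrm{First}$ is $3\epsilon_0$-DP. Suppose each run of a test is correct with probability at least $1-w^{-6}$. Then with probability at least $1-2w^{-2}$, all runs are correct and no test is passed over without being run.

*Proof.* Number the trials consecutively. Let $q_j$ be the success probability of the test in trial $j$, and let $r$ be the probability that the test in trial $i$ gives a specified output. The probability of stopping at trial $i$ with that output is

$$\int_0^1\pi r\prod_{j<i}(1-\pi q_j)\,d\pi.$$

On a neighboring input, $q_j'\le e^{\epsilon_0}q_j$ and $r'\ge e^{-\epsilon_0}r$. Restrict its integral to $\pi'\le e^{-\epsilon_0}$ and substitute $\pi'=e^{-\epsilon_0}\pi$. The result is at least $e^{-3\epsilon_0}$ times the integral above. The same substitution handles the event of never stopping.

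A given test is skipped with probability $\mathbb E(1-\pi)^{w^3}<w^{-3}$. There are at most $w$ tests and $w^4$ runs, so a union bound finishes the proof. ∎

**Lemma A.2.** Let $f$ be monotone and submodular.

1. (Brualdi 1969.) For bases $S,S^*$ there is a bijection $e\mapsto e^*$ from $S$ to $S^*$, fixing $S\cap S^*$, such that each $(S\setminus\{e\})\cup\{e^*\}$ is a base.
2. (Feige, Mirrokni and Vondrák 2011.) If $A'$ is a thinning of $A$, then $\mathbb Ef(Z\cup A')-f(Z)\ge(f(Z\cup A)-f(Z))/N$ for every set $Z$.
3. (Chekuri, Vondrák and Zenklusen 2010.) Given a list $\mathcal S$ of at most $N$ bases, swap rounding returns a random base $Y$ with $\mathbb Ef(Y)\ge\mathbb Ef(X(\mathcal S))$. It runs in polynomial time and never evaluates $f$.

For part 3, pad the list to $N$ bases and let $x$ be the average of their indicator vectors. The cited result compares $Y$ with the set that contains each $e$ independently with probability $x_e$. The set $X(\mathcal S)$ also has independent coordinates, with probabilities at most $x_e$, so monotonicity gives the stated form.

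### A.2 Proof of Lemma 3.1

For $\phi(x)=x$ we have $\sum_l2^{-l}c_l(y)=\sum_jy_j=1$. Hence $\gamma_h\le1/(2-2^{-h})$, with equality when $y_l$ is proportional to $2^l$. The upper bound also holds for the smaller function $1-e^{-x}$.

In either model, take $y_l=x^{h-l}$ for $l<h$, with $x>0$ small, and put the remaining mass on $y_h$. Then $c_l(y)=\frac12+\phi(y_l)-\frac12\sum_{j\le l}y_j>\frac12$ for every $l$. Thus $\gamma_h>1/2$.

For $h\ge1$, an optimal $y$ has $y_0>0$, since otherwise $c_0(y)=1/2$. Deleting this coordinate and sharing its mass among the others strictly increases every remaining $c_l$. So $\gamma_{h-1}>\gamma_h$. ∎

### A.3 Proof of Lemma 4.1

**Privacy.** Lines 1–2 follow the argument of Ghazi et al. (2024). Fix a record $i$ and the draws for all other records. Let $Q$ be the law of the sequence chosen in line 2 when $i$ is dropped.

Keeping $i$ cannot decrease any normalizing sum. It multiplies the product of the numerators by $2^{g_i(S)-g_i(\emptyset)}\le2$. Whatever $f_i$ is, the law of the sequence therefore lies between $(1-p)Q$ and $(1+p)Q$. Since $(1+p)/(1-p)\le e^{3p}$, these lines are $3p$-DP. In line 3 each record contributes a number in $[0,N+1]$, so that line is $p$-DP.

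**Accuracy.** Put $V=2N\Delta$ and $\zeta=1/(44N^2)$, so that $11N\zeta V=\Delta/2$. Note that $pV=2NC_0k\ln(mw)$. For large $C_0$, the following hold together with probability at least $1-w^{-6}$.

- (i) $|\hat g(A)/p-g(A)|\le\zeta(g(A)+V)$ for all $|A|\le2k$. This is (3) with a union bound over at most $(m+1)^{2k}$ sets.
- (ii) Each choice in line 2 has marginal value within $\zeta pV/k$ of the best available. One choice fails with probability at most $m2^{-\zeta pV/k}$.
- (iii) $|\tilde\sigma-\sigma(S)|\le\zeta(\sigma(S)+V)$. This follows from the Laplace tail and from (3), applied given $S$ to the summands divided by $N+1$.

Suppose $S$ is returned and $\sigma(S)<\theta$. Then $\sigma(S)\le V$, and (iii) gives $\sigma(S)\ge\theta-\Delta-2\zeta V\ge\theta-2\Delta$. This proves part 1.

Suppose $\bot$ is returned. Then (iii) gives first $\sigma(S)\le2V$, and then

$$\sigma(S)<\theta-\Delta+3\zeta V\le\theta-\Delta/2.\tag{4}$$

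In particular, $g(A)\le V$ for all $A\subseteq S$.

Let $e_1,\dots,e_k$ be the chosen elements. Fix a base $S^*$ and take $e_1^*,\dots,e_k^*$ from Lemma A.2(1). The element $e_j^*$ was available at step $j$. Moreover, $\{e_1,\dots,e_{j-1}\}$ is contained in $A_j=(S\setminus S^*)\cup\{e_1^*,\dots,e_{j-1}^*\}$. By (ii) and submodularity, step $j$ gains at least $\hat g(e_j^*\mid A_j)-\zeta pV/k$. Summing over $j$ gives

$$\hat g(S)-\hat g(\emptyset)\ge\hat g(S\cup S^*)-\hat g(S\setminus S^*)-\zeta pV.$$

Applying (i) to these four sets yields

$$(1-\zeta)\,g(S\cup S^*)\le g(S\setminus S^*)+g(S)-g(\emptyset)+8\zeta V.$$

So $g(S\cup S^*)\le3V$, and therefore

$$g(S\cup S^*)-g(S\setminus S^*)\le g(S)-g(\emptyset)+11\zeta V.$$

For a lower bound on the same difference, condition on $X_i$ and $\Xi_i\setminus S^*$, and apply Lemma A.2(2) to each record. With monotonicity this gives

$$N\big(g(S\cup S^*)-g(S\setminus S^*)\big)\ge\lambda F_M(S^*)+F_P(S^*)-g(S).$$

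The last two displays and (4) imply $\lambda F_M(S^*)+F_P(S^*)\le\sigma(S)+\Delta/2<\theta$. ∎

### A.4 Proof of Theorem 4.2

A scan calls $\mathrm{First}$ at most $N$ times. Lemmas 4.1 and A.1 give the privacy bound. They also show that all calls behave correctly with probability at least $1-2Nw^{-2}$, which we now assume.

**Part 1.** The weights are chosen so that the scores telescope. Put $a_j=\mathbb EF_M(X(S_1,\dots,S_j))$ and $b_j=\mathbb EF_{P_j}(X(S_j))$, with $a_0=0$. In stage $j$ we have $g(\emptyset)=\lambda_ja_{j-1}$ and $g(S_j)=\lambda_ja_j+b_j$. Since $N\lambda_j/(N+1)=\lambda_{j-1}$, the score $\sigma_j$ of $S_j$ satisfies

$$\frac{\sigma_j}{N+1}=\lambda_ja_j-\lambda_{j-1}a_{j-1}+b_j.$$

Lemma 4.1 gives $\sigma_j\ge\lambda_j\mu+\rho-2\Delta$. Summing over $j$,

$$a_n+\sum_jb_j\ge\Big(1-\Big(\frac N{N+1}\Big)^n\Big)\mu+\frac n{N+1}\,\rho-2\Delta.$$

The sets $M,P_1,\dots,P_n$ are disjoint. By monotonicity, the left side is at most the expectation in the statement. Because $n/(N+1)\ge y-2/N$, the two coefficients on the right are at least $1-e^{-y}-2/N$ and $y-2/N$. Part 1 follows from $\mu,\rho\le N\Delta$.

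**Part 2.** Suppose $j<n$. Then $R'\setminus B$ is one of the pieces offered in stage $j+1$. By Lemma 4.1(2), its test cannot return $\bot$. That stage therefore stops at this piece or earlier, so $P_{j+1}\subseteq R'$. This contradicts the choice of $j$. ∎

**The unrestricted scan.** There are at most $m^k+1$ candidates. With probability at least $1-w^{-6}$, the exponential mechanism loses less than $\Delta$ in score. A returned base then has $F_{M\cup P}(S)\ge\mu+\rho-2\Delta$, and $\bot$ is impossible if some base has value at least $\mu+\rho$. So the privacy bound and part 2 hold, with $n=1$. In place of part 1 we have

$$y\,F_{M\cup P_1}(S_1)\ge y\mu+y\rho-6\Delta.\tag{5}$$

### A.5 Proof of Theorem 5.1

We show that each epoch has a small privacy cost and that each record is read in few epochs.

Fix $\Delta$. A node has at most $2(N+1)^3$ children in any one epoch, and a branch has at most $h(N+1)$ nodes. Each epoch therefore contains $N^{O(hN)}$ scans. By Theorem 4.2 their total privacy cost is $O_{h,N}(k\ln(mw)/\Delta)$. The sum over $\Delta$ is geometric. Given the outputs of the higher levels, all the work in one epoch is thus $\epsilon_1$-DP with $\epsilon_1=O_{h,N}(\epsilon s/\Delta_0)$.

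An epoch $J$ of level $h-1$ reads only records in $\mathrm{span}(J)$. Since $\tau_{h-1}\ge w/(2K)$, a record lies in at most $2K+2$ such spans.

Now let $J$ be an epoch of lower level, inside the epoch $J^+$ one level above. The interval $I'$ inherited from $J^+$ contains $\mathrm{com}(J^+)$, and the scans of $J$ never read $I'$. So they read only records in $\mathrm{span}(J^+)\setminus\mathrm{com}(J^+)$. Such a record enters or leaves the window during $J^+$. For a given record this happens in at most two epochs $J^+$ of that level, which contain $2K$ epochs $J$.

Each record can therefore be read only in a fixed collection of at most $4Kh$ epochs, independently of the horizon. Order the epochs from the top level down and compose. Use basic composition if $\delta=0$ and advanced composition otherwise. For large $C_1$, the scan outputs are $(\epsilon,\delta)$-DP and $p\le1/2$. The releases are post-processing of these outputs.

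At any time only $O_{h,N}(\log w)$ scans are active. Each runs at most $Nw^4$ tests, and Algorithm 1 takes polynomial time. ∎

### A.6 Proof of Theorem 5.2

We show that every certificate is worth its claim, and then find a certificate with a large claim. Fix $t$ and assume that the guarantees of Section A.4 hold for all scans of the epochs containing $t$. This fails with probability $O_{h,N}(w^{-2}\log w)$. Since values lie in $[0,w]$, failure costs at most $C_2$ in expectation.

**Every claim is valid.** A certificate comes from one completed scan at each level $l$. Let $M_l$ be the source set of that scan and $B_l$ the union of its pieces. By rules 1, 3 and 4, the sets $M_l$ and $B_l$, for $0\le l<h$, partition $I'$.

Adding Theorem 4.2(1) over the levels and using monotonicity gives $\mathbb EF_{I'}(X(\mathcal S'))\ge v'$. The list $\mathcal S'$ has $\sum_l\lfloor y_lN\rfloor\le N$ bases. If $I'\subseteq W_t$, Lemma A.2(3) shows that its rounding has expected value at least $v'$ on $W_t$. In the unrestricted variant the same conclusion follows by adding (5) over the levels.

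**Some claim is large.** Let $S^*$ be an optimal base for $W_t$. Call $F_A(S^*)$ the *mass* of a set of records $A$. Let $\Delta$ be the smallest tolerance with $N\Delta\ge\mathrm{OPT}_t$, so that

$$\Delta\le\Delta_0+2\,\mathrm{OPT}_t/N.\tag{6}$$

Start at the root for this $\Delta$ whose epoch contains $t$. We follow a branch on which $t\in J$ and $I\subseteq W_t$ always hold.

At a node, $W_t\setminus I$ has a left part and a right part. Let $R'$ be the part with larger mass, and let $x$ be that mass. Round the mass of $M$ down to a multiple of $\Delta$ to obtain $\mu$. Round $\max(0,x-\Delta)$ down in the same way to obtain $\rho$. Consider the node's scan on that side with these guesses, and define $B$ as in Theorem 4.2(2).

- If $B$ has mass greater than $\Delta$, move to the child that absorbs $B$. This raises the mass of $M$ by more than $\Delta$. It happens fewer than $N$ times in a row, so the child exists.
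- Otherwise $R'\setminus B$ has mass at least $\max(0,x-\Delta)\ge\rho$. By Theorem 4.2(2), the scan completes inside $W_t$. Descend to the next epoch containing $t$, or stop at the certificate if the level is 0.

The branch ends in a certificate with $I'\subseteq W_t$. At the node where level $l$ is completed, let $u_l$ be the mass of $M$ and $z_l$ the mass of $W_t\setminus I$. The guesses there satisfy $\mu\ge u_l-\Delta$ and $\rho\ge z_l/2-2\Delta$. Hence

$$v'\ge\sum_l\Big(\phi(y_l)u_l+\frac{y_lz_l}2\Big)-9h\Delta.\tag{7}$$

The source sets of the lower levels are disjoint subsets of $W_t\setminus I$, so $z_l\ge\sum_{j<l}u_j$. The sum in (7) is therefore at least $\sum_lu_lc_l(y)$.

Each $B_l$ on our branch has mass at most $\Delta$. Also, $I'$ contains $\mathrm{com}(J)$ for the current level-0 epoch $J$, so it misses fewer than $\tau_0$ records of $W_t$. Thus $\sum_lu_l\ge\mathrm{OPT}_t-h\Delta-\tau_0$, and

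$$v'\ge\min_lc_l(y)\cdot\mathrm{OPT}_t-10h\Delta-\tau_0.$$

Together with (6), this proves the first bound.

If $h=1$, then $M=I$ at every node, so $u_0+z_0=\mathrm{OPT}_t$. Since $y_0=1$ and $\phi(1)>1/2$, inequality (7) gives $v'\ge\mathrm{OPT}_t/2-9\Delta$. With (6), this proves the second bound. ∎

### A.7 Proof of Theorem 6.1

We first show that a private algorithm cannot find many heavy columns in a short matrix. The pure case is a packing argument (Hardt and Talwar 2010). The approximate case adapts the fingerprinting argument of Steinke and Ullman (2017).

**Lemma A.3.** For each $\xi\in(0,1/2)$ there are $c\in(0,1)$ and $q_0$ with the following property. Let $q\ge q_0$ and $T\ge1$ be integers, let $1\le n\le cT^{1/\nu}\ln q/\epsilon$, and let $\delta\le\min(c,1/n)$. For every finite set $\mathcal J$ there is a random binary matrix $H$ with $n$ rows and with columns indexed by $\mathcal J\times[q]$, whose column sums $H(z)$ satisfy:

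1. $\mathbb E\max_aH(j,a)\ge(1-\xi)n$ for every $j\in\mathcal J$.
2. If an algorithm is $(\epsilon,\delta)$-DP in the rows and outputs a set $Z$ of at most $T$ columns, then $\mathbb E\sum_{z\in Z}H(z)\le\xi Tn$.

*Proof for $\delta=0$.* Independently for each $j$, fill one uniformly random column $(j,a_j)$ with ones. All other entries are zero. Part 1 is immediate.

Let $L$ count the filled columns in $Z$. If the algorithm is run on the zero matrix instead, then $Z$ is independent of the $a_j$. Conditional on $Z$, we then have $\mathbb Eq^L\le\prod_j(1+|Z\cap(\{j\}\times[q])|)\le e^T$. Group privacy gives $\mathbb Eq^L\le e^{\epsilon n+T}$ on the true matrix. By Jensen's inequality, $\mathbb EL\le(c+1/\ln q)T\le\xi T$.

*Proof for $\delta>0$.* Put $b=\ln q/(2\ln(2/\xi))$. Draw independent $\pi_z\sim\mathrm{Beta}(1,b)$, and then independent entries $H_{iz}\sim\mathrm{Bernoulli}(\pi_z)$. We have $\Pr[\pi_z\ge1-\xi/2]=q^{-1/2}$. Among $q$ columns, one has such a mean except with probability at most $e^{-\sqrt q}\le\xi/2$. This proves part 1.

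Put $\Sigma=\mathbb E\sum_{z\in Z}H(z)$ and $\Pi=\mathbb E\sum_{z\in Z}\pi_z$. Since $\mathbb E[\pi_z\mid H,Z]=(1+H(z))/(1+b+n)$,

$$(1+b)\Pi=\mathbb E|Z|+\Sigma-n\Pi.\tag{8}$$

Fix a row $i$. Let $Z'$ be the output when that row is resampled, and define $d(A)=\sum_{z\in A}(H_{iz}-\pi_z)$. Given $\pi$ and $Z'$, the variable $d(Z')$ has mean zero and variance at most $T/4$. Its positive and negative parts thus have equal expectations, at most $\sqrt T/4$. Applying privacy to each part, and using $|d|\le T$, gives

$$\mathbb Ed(Z)\le(e^\epsilon-e^{-\epsilon})\sqrt T/4+2\delta T\le\epsilon\sqrt T+2\delta T.$$

Summing over the rows bounds $\Sigma-n\Pi$. Then (8) gives $(1+b)\Pi\le(3+c\ln q)T$.

Privacy also gives $\mathbb E\sum_{z\in Z}H_{iz}\le e\,\mathbb E\sum_{z\in Z'}H_{iz}+\delta T=e\Pi+\delta T$. The equality holds because $Z'$ is independent of row $i$ given $\pi$, and $(Z',\pi)$ has the law of $(Z,\pi)$. Therefore

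$$\frac\Sigma{Tn}\le\frac{3e}{1+b}+2ec\ln(2/\xi)+\delta\le\xi$$

for small $c$ and large $q_0$. ∎

In both constructions below, the constraint is $|S|\le k$. Unused ground set elements have no value, and unused stream positions hold zero records. The conditions $m\ge w^2$ and $w\ge Cs$ allow us to take $m$ and $w$ as large as needed.

**The bound $\Omega(s)$.** Put $\eta=\gamma/6$, $T=\lceil1/\eta\rceil$, $\xi=\eta/T$, $q=\lfloor\sqrt m\rfloor$ and $n=\lfloor c\ln q/\epsilon\rfloor$. Take $k$ independent matrices from Lemma A.3 with $|\mathcal J|=1$. Their $kq\le m$ columns are the elements. Each row is a record, with value 1 on sets containing a column in which the row has a one, and value 0 otherwise. All $kn$ records fit in one window.

The expected optimum is at least $(1-\eta)kn$. A feasible set has more than $T$ columns in at most $\eta k$ of the matrices. By Lemma A.3, the other matrices contribute at most $\eta kn$ in expectation. Thus $\alpha\ge(\gamma-3\eta)kn=\Omega(s)$.

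**The bound $\Omega(\alpha_h)$.** Put $\eta=(\gamma-\gamma_h)/20$ and $q=\lfloor m^{1/(2h+2)}\rfloor$, and take $K$ as in (2). The functions $c_l$ are concave and nondecreasing. By the minimax theorem, there is a probability vector $\omega$ such that

$$\sum_{l=0}^h\omega_lc_l(y)\le\gamma_h\quad\text{whenever }y\ge0\text{ and }\sum_ly_l\le1.\tag{9}$$

*Step 1: two functions that are hard to distinguish.* In the efficient model, take a large constant $\kappa$, and put $r=\lceil\eta\kappa\rceil$ and $\beta=1-1/\kappa$. Let $U=[q]$, and let $U^*$ be a uniformly random subset of size $\kappa$. Define $\chi(x)=\beta^x$ for $x\le r$ and $\chi(x)=\beta^r(1-(x-r)/\kappa)$ for $r\le x\le\kappa$. For $A\subseteq U$, let

$$\Psi_0(A)=\min\{1-\eta,\ 1-\beta^{|A|}\},\qquad\Psi(A)=\min\{1-\eta,\ 1-\chi(|A\cap U^*|)\,\beta^{|A\setminus U^*|}\}.$$

The sequences $\chi(x)$ and $\beta^x$ are nonnegative, decreasing and convex. So before truncation, all marginal values are nonnegative and nonincreasing in $A$. Truncation preserves this, and both functions are monotone and submodular. Also $\Psi(U^*)\ge1-2\eta$.

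We have $\chi(x)\le\beta^x$, with equality for $x\le r$. The two functions can therefore differ only if $|A|\le\kappa\ln(1/\eta)$ and $|A\cap U^*|>r$. For each fixed $A$,

$$\Pr[\Psi(A)\ne\Psi_0(A)]\le2^\kappa\big(\kappa\ln(1/\eta)/q\big)^r.\tag{10}$$

In the efficient model put $\psi(x)=1-\beta^x$. In the unrestricted model, take instead $\kappa=1$, $U=U^*=\{1\}$, $\Psi(A)=\Psi_0(A)=|A|$ and $\psi(x)=x$.

Let $G=\lfloor k/\kappa\rfloor$. In both models $\psi$ is concave and increasing, and

$$\Psi_0(A)\le\min\{\psi(|A|),|A|/\kappa\},\qquad\frac k\kappa\le(1+\eta)G,\qquad\psi\Big(\frac{xk}G\Big)\le\phi(x)+\eta\ \ (0\le x\le1).\tag{11}$$

In the efficient model, the last two inequalities hold once $\kappa$ and $k/\kappa$ are large.

*Step 2: the records.* Number the phases $0,\dots,K^h-1$. For $0\le l\le h$, partition them into *level-$l$ blocks* of $K^l$ consecutive phases. An element is a tuple $(g,j,a,u)$ with a group $g\in[G]$, a phase $j$, labels $a\in[q]^h$ and $u\in U$. There are at most $kK^hq^{h+1}\le w\sqrt m\le m$ elements.

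Put

$$T=K\lceil\kappa/\eta\rceil,\qquad\xi=\frac\eta{\lceil\kappa/\eta\rceil},\qquad n=\Big\lfloor\frac{c'K^{1/\nu}\ln(mw)}\epsilon\Big\rfloor,\qquad n_l=\lfloor\omega_ln\rfloor.$$

Choose the constant $c'\le1/2$ small enough that Lemma A.3 applies to matrices with up to $2n$ rows. This is possible because $\ln q=\Omega_h(\ln(mw))$. For large $m$ we have $\sum_ln_l\ge(1-\eta)n$.

For each group $g$ and each level-$l$ block $B$, create $2n_l$ records. For $l\ge1$, they correspond to the rows of an independent matrix from Lemma A.3 with columns $B\times[q]$. Such a record *sees* the element $(g,j,a,u)$ if $j\in B$ and its row has a one in column $(j,a_l)$. For $l=0$, a record sees all elements of its group and phase.

The value of a record on $S$ is $\Psi$ applied to the set of $u$-coordinates of the elements of $S$ that it sees. This is monotone and submodular in $S$. Using $\Psi_0$ in place of $\Psi$ defines the *null* records.

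*Step 3: the order of arrival.* Let $L=Gn$. By (2), $(K^h+1)L\le w$. For each phase $j$, reserve a left slot $(jL,(j+1)L]$ and a right slot $(w+(j-1)L,\,w+jL]$. These slots are disjoint.

For each group and block, put half of its records in the left slot of the block's last phase. Put the other half in the right slot of the block's first phase. Each slot receives at most $G\sum_ln_l\le L$ records.

At time $t_j=w+jL$, the window contains exactly the left slots numbered at least $j$ and the right slots numbered at most $j$. So it contains all the records of each block containing $j$, and half the records of every other block.

*Step 4: the optimum.* At phase $j$, choose for each group $g$ and level $l\ge1$ the label $a_l$ with the largest column sum in the block containing $j$. Take the elements $(g,j,a,u)$ for all $g$ and all $u\in U^*$. There are $G\kappa\le k$ of them. By Lemma A.3(1),

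$$\mathbb E\,\mathrm{OPT}_{t_j}\ge(1-2\eta)(1-\eta)\,2G\sum_ln_l\ge(1-4\eta)\,2Gn.\tag{12}$$

*Step 5: passing to the null stream.* In the unrestricted model the two streams coincide. In the efficient model, run the algorithm on the null stream up to time $2w$, and evaluate its outputs at the times $t_j$. This evaluates $\Psi_0$ on at most $2w(mw)^D+w^2$ sets, all independent of $U^*$.

Choose $\kappa$ large in terms of $\eta$, $h$ and $D$. By (10), for large $m$, the function $\Psi$ agrees with $\Psi_0$ on all these sets except with probability $1/w$. When it agrees, the run on the true stream with the same coins has the same outputs and values. The expected value on the true stream thus exceeds that on the null stream by at most 1.

*Step 6: the value on the null stream.* Let $S$ be the output at time $t_j$. The *distance* of an element is the least $l$ for which its phase and $j$ share a level-$l$ block. Let $y_lk$ be the number of elements of $S$ at distance $l$. We bound the value of $S$ on the records of level $l$.

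A block that does not contain $j$ has $n_l$ records per group in the window. They see only elements at distance greater than $l$. Each element belongs to one group and one level-$l$ block. By (11), all these blocks together contribute at most

$$\frac{n_lk}\kappa\sum_{i>l}y_i\le2Gn_l\Big(\frac12\sum_{i>l}y_i+\eta\Big).$$

Now consider the block containing $j$. Call one of its records *hit* if it sees an element of $S$ at distance less than $l$. Let $Q_l(j)$ be the number of hit records, each of which has value at most 1. The other records see only elements at distance exactly $l$. By concavity across groups and (11), they contribute at most $2Gn_l\psi(y_lk/G)\le2Gn_l(\phi(y_l)+\eta)$.

Summing over the levels and using (9),

$$F_{W_{t_j}}(S)\le2Gn(\gamma_h+2\eta)+\sum_{l=1}^hQ_l(j).\tag{13}$$

*Step 7: hits are rare.* Call a group *crowded* at a phase if the output has more than $\kappa/\eta$ elements in it. At most $\eta k/\kappa\le2\eta G$ groups are crowded at any phase.

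Fix $l\ge1$, a level-$l$ block $B$ and a group $g$. Take $K$ phases of $B$, one at the same offset in each of its level-$(l-1)$ blocks. At each of these phases where $g$ is not crowded, collect the columns $(j',a_l)$ of the output elements $(g,j',a,u)$ at distance less than $l$. Different phases give disjoint sets of columns, because $j'$ lies in the same level-$(l-1)$ block as the phase.

The union $Z$ has at most $T$ columns. It is an $(\epsilon,\delta)$-DP function of the matrix for $(g,B)$, since each row determines one record and the other matrices are independent of it. The number of hits in group $g$, added over these phases, is at most $\sum_{z\in Z}H(z)$. By Lemma A.3(2), its expectation is at most $\xi T\cdot2n_l=2\eta Kn_l$.

Sum over groups, blocks and offsets, and count every record of a crowded group as hit. The average of $\mathbb EQ_l(j)$ over all phases is then at most $3\eta\cdot2Gn_l$.

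By (13) and Step 5, at some phase the expected value on the true stream is at most $2Gn(\gamma_h+5\eta)+1\le2Gn(\gamma_h+6\eta)$. Accuracy holds for every stream, so it also holds on average over our random stream. Comparing with (12) and using (2),

$$\alpha\ge2Gn(\gamma-\gamma_h-10\eta)=Gn(\gamma-\gamma_h)=\Omega(K^{1/\nu}s)=\Omega(\alpha_h).\qquad∎$$

### A.8 Proof of Theorem 3.2

Part 2 is Theorem 6.1. For part 1 we may assume $w\ge s$, since otherwise $\alpha_h\ge w$ and any fixed output is accurate enough.

For finite $h$, run Algorithm 3 with $K$ as in (2), with $N=\lceil20h/(\gamma_{h-1}-\gamma)\rceil$, and with a vector $y$ that attains $\gamma_{h-1}$ in (1). By Theorems 5.1 and 5.2, it is private and has ratio $\gamma$. Its error is $O(\Lambda K^{1/\nu}s+w/K^h)$, which is $O(\Lambda\alpha_h)$ by (2).

For $\gamma<1/2$, use one level with $K=1$ and $N=\lceil20/(1/2-\gamma)\rceil$. The second bound of Theorem 5.2 gives ratio $\gamma$ with error $O(s)$, already under pure DP. ∎
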